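# Induction of the Effects of Actions from One Observation per Random Narrative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otero reduced the induction of action laws under inertia to monotonic induction. His reduction loses its efficiency guarantee when the target fluent is missing along a segment of a narrative. We show that in random narratives inertia itself makes efficient induction possible, even for preconditions of unbounded length. Suppose that actions are drawn uniformly, that $n$ observed fluents start uniform and are set and cleared by their own actions, and that $m$ known actions affect the target, each in one known direction and through at most $s$ laws. Then one observation of the target, at the end of narratives of length at least $14n+3$, suffices to learn to predict it, in time polynomial in $n$, $s$, $2^m$, the length and the inverse error. No polynomial algorithm is known for the same preconditions from independent, fully labelled examples. Among statistical query algorithms, polynomial complexity is possible exactly when $m=O(\log n)$. A second method allows any number of actions, provided that the target is irreversible, the length is even, and the observed fluents change concurrently and independently with constant persistence. In particular, DNF formulas are learnable in polynomial time from multiple-instance bags generated in this way.

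## 1 Preliminaries

The problem is to learn when actions change a fluent, from narratives in which that fluent is almost never seen. Otero [1] showed that if the fluent is seen in every situation, induction with inertia axioms is equivalent to an ordinary monotonic problem. A missing segment instead gives a multiple-instance example, which says that some law fired somewhere in the segment. For this case he obtained a correspondence without efficiency, and pointed to the hardness of nondeterminate clauses [2].

There are two obstacles. Under arbitrary distributions, multiple-instance learning of even one box is as hard as learning DNF [3]. Moreover, the laws of an action already form a DNF, and from independent uniform examples only quasipolynomial time is known to suffice for DNF [4]. We show that both obstacles disappear under random exploration, if few actions affect the fluent.

**Definition 1** (*Domain*) A domain has $n$ *context fluents*, whose values form a vector $x\in\{-1,1\}^n$, and a *target fluent* $e$. It has $2n$ *context actions*, one setting and one clearing each context fluent, with no other effect. It also has $m$ *target actions*, which leave the context unchanged.

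Each target action $a$ is either *initiating* or *terminating*. An initiating action has at most $s$ laws

$$e(S)\leftarrow a(S),\ \mathit{prev}(S,PS),\ \mathit{PRECOND}(PS),$$

where $\mathit{PRECOND}$ is a conjunction of any number of context literals. A terminating action has at most $s$ such laws with head $\neg e(S)$. The disjunction of the preconditions of $a$ is a DNF $f_a:\{-1,1\}^n\to\{0,1\}$. Inertia axioms hold for all literals, so a fluent keeps its value unless an effect changes it.

**Definition 2** (*Random Narrative*) The initial context is uniform and the initial value of $e$ is arbitrary. Then $T$ actions are drawn independently and uniformly from the $2n+m$ actions. The length $T$ is fixed, or random and independent of everything else, and $T\ge 14n+3$. The narrative records the initial state, the actions, and the final value of $e$.

The context is thus known throughout, while the target is missing in every intermediate situation.

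**Definition 3** (*Induction*) The learner is given independent random narratives and the whole domain except the formulas $f_a$. It *learns $f_a$ with error $\varepsilon$* if it outputs an efficiently computable $h_a$ with $\Pr_x[h_a(x)\ne f_a(x)]\le\varepsilon$ for uniform $x$.

Our hypotheses are thresholds of sparse polynomials. They replace the disjunction of the preconditions, and need not be DNF formulas. All algorithms succeed with probability $1-\delta$, at an extra cost polynomial in $\log(1/\delta)$ that we leave implicit.

We use Fourier analysis under the uniform distribution. Write $\chi_R(x)=\prod_{i\in R}x_i$, $\langle g,g'\rangle=\mathbb E[gg']$ and $\hat g(R)=\langle g,\chi_R\rangle$. For a constant $0<\rho<1$, a *$\rho$-pair* $(x,y)$ has $x$ uniform, and each $y_i$ independently equal to $x_i$ with probability $\rho$ and uniform otherwise. The operator $Ng(x)=\mathbb E[g(y)\mid x]$ satisfies $N\chi_R=\rho^{|R|}\chi_R$. The degrees of polynomial bounds may depend on $\rho$.

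## 2 Monotonic Method

We first solve a static problem, in which time and inertia do not appear. An unknown function $\xi:\{-1,1\}^n\to[0,1]$ vanishes wherever a DNF $f$ holds. It will measure the evidence that no law fires at $x$.

**Definition 4** (*Pair Statistics*) The pair statistics of $\xi$ are the numbers

$$B_\xi(U,V)=\mathbb E[\xi(x)\xi(y)\chi_U(x)\chi_V(y)],$$

where $(x,y)$ is a $\rho$-pair. An algorithm has *pair access* to $\xi$ if it can obtain any of them within $\gamma$, at a cost polynomial in $1/\gamma$.

Put $\pi=\xi\cdot N\xi$. Then $0\le\pi\le1$, the function $\pi$ vanishes wherever $f$ holds, and $\hat\pi(S)=B_\xi(S,\emptyset)$.

The search in the next proof is that of Bshouty, Mossel, O'Donnell and Servedio [5]. We add that it also locates the large coefficients of $\pi$.

**Proposition 1.** (*Large Coefficients*) With pair access to $\xi$, one can compute in time $\mathrm{poly}(n,2^d,1/\gamma)$ a list containing every $S$ with $|S|\le d$ such that $|\hat\xi(S)|\ge\gamma$ or $|\hat\pi(S)|\ge\gamma$.

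*Proof.* Let $W(U)=\sum_{R\supseteq U}\rho^{|R|}\hat\xi(R)^2\le1$. The function $x_iy_i-\rho$ is orthogonal to $1$, $x_i$ and $y_i$, and has inner product $1-\rho^2$ with $x_iy_i$. Expanding both copies of $\xi$ therefore gives

$$W(U)=\Big(\frac{\rho}{1-\rho^2}\Big)^{|U|}\,\mathbb E\Big[\xi(x)\xi(y)\prod_{i\in U}(x_iy_i-\rho)\Big].$$

So $W(U)$ is a combination of pair statistics with total weight $2^{O(|U|)}$.

Put $\theta=\gamma^2\rho^d4^{-d}$. Starting from $\emptyset$, estimate $W(U)$ within $\theta/4$, and keep $U$ if the estimate is at least $3\theta/4$. Then test all one-element extensions of kept sets, up to size $d$. Since $W$ decreases under inclusion, every $U$ with $|U|\le d$ and $W(U)\ge\theta$ is kept. Every kept set has $W(U)\ge\theta/2$. Also $\binom rj(1-\rho)^j\rho^{r-j}\le1$, so

$$\sum_{|U|=j}W(U)=\sum_R\binom{|R|}{j}\rho^{|R|}\hat\xi(R)^2\le(1-\rho)^{-j}.$$

Hence at most $2^{O(d)}/\theta$ sets are kept. Output all unions of two kept sets.

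If $|\hat\xi(S)|\ge\gamma$, then $W(S)\ge\theta$ and $S$ is listed. For $\pi$ we have

$$\hat\pi(S)=\sum_R\rho^{|R|}\hat\xi(R)\hat\xi(R\triangle S).$$

Group the terms by $U=R\cap S$. Then $R\supseteq U$, $R\triangle S\supseteq S\setminus U$ and $|R|\ge|R\triangle S|-d$. By Cauchy–Schwarz,

$$|\hat\pi(S)|\le\rho^{-d/2}\sum_{U\subseteq S}\sqrt{W(U)\,W(S\setminus U)}.$$

If $|\hat\pi(S)|\ge\gamma$, then some $U$ has $W(U)W(S\setminus U)\ge\theta$. Both factors are then at least $\theta$, and $S$ is listed. ■

The next step adapts the use of Fourier coefficients in reliable and DNF learning [6–8].

**Proposition 2.** (*Monotonic Induction*) Suppose that $\xi$ vanishes wherever an $s$-term DNF $f$ holds, and let $0<\eta<1$. With pair access to $\xi$, one can find in time $\mathrm{poly}(n,s,1/\eta)$ a Boolean function $h$ such that

$$\Pr[f=1,\ h=0]\le\eta\qquad\text{and}\qquad\mathbb E[\xi h]\le\eta.$$

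*Proof.* Put $d=\lceil\log_2(2s/\eta)\rceil$, $\alpha=\eta^2/5$ and $\gamma=\alpha\eta/s$. With $v_+=\max(v,0)$, define

$$\ell(v)=\alpha(2-v)_+^2+\frac{(-v)_+^2}{4\alpha},\qquad \Phi(q)=\mathbb E[\ell(q)+\pi q].$$

We maintain a polynomial $q$, initially zero, and let $h$ indicate $q\ge1$. For $v<0$ we have $\ell(v)+\pi v\ge v^2/(4\alpha)+v\ge-\alpha$. Hence

$$\Phi(0)=4\alpha,\qquad \Phi(q)\ge\mathbb E[\pi h]-\alpha. \tag{1}$$

Let $g=-\ell'(q)$. Then $g\ge0$ everywhere, and $g\ge2\alpha$ where $h=0$. The derivative of $\Phi$ in direction $\chi_S$ is $\hat\pi(S)-\hat g(S)$.

If this derivative has absolute value at least $\gamma/2$, move $q$ against it by $(\alpha\gamma/2)\chi_S$. Since $\ell'$ is $(1/\alpha)$-Lipschitz, $\Phi$ falls by at least $\alpha\gamma^2/8$. By (1) there are at most $40/\gamma^2$ such steps. In particular $q$ is sparse, and $q$ and $g$ are polynomially bounded.

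To find a step, apply Proposition 1 to $\xi$, and also to $g$ rescaled into $[0,1]$. We have pair access to the latter by sampling, since $g$ is known. This lists all $S$ of size at most $d$ with $|\hat\pi(S)|\ge\gamma/2$ or $|\hat g(S)|\ge\gamma/2$. Estimate their derivatives within $\gamma/4$. Take a step if some estimate exceeds $3\gamma/4$ in absolute value, and otherwise stop. On stopping,

$$|\hat\pi(S)-\hat g(S)|\le\gamma\qquad\text{for all }|S|\le d.$$

Let $t$ be a term of $f$ with at most $d$ literals. Its Fourier coefficients have absolute sum 1, and $\mathbb E[\pi t]=0$. Thus $\mathbb E[gt]\le\gamma$, and

$$\Pr[t=1,\ h=0]\le\frac{\gamma}{2\alpha}=\frac{\eta}{2s}.$$

A longer term holds with probability at most $\eta/(2s)$. Summing over the terms proves the first claim.

For the second, $N$ is positive semidefinite and preserves constants and pointwise order. By (1),

$$\mathbb E[\xi h]^2\le\langle\xi h,N(\xi h)\rangle\le\mathbb E[\pi h]\le5\alpha=\eta^2.\qquad■$$

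## 3 Correspondence

Suppose that an initiating action $a$ occurs twice near the end of a narrative, in contexts $x$ and $y$, and that no other target action occurs after the first of these. By inertia, $e$ ends false exactly when it was false before and $f_a(x)=f_a(y)=0$. One observation thus contains the product of two labels.

The product is multiplied by an unknown third factor, the earlier value of $e$. This factor is correlated with $x$, and destroys the symmetry used in Proposition 1. We could wait for a stretch without target actions that is long enough for the correlation to vanish, but for $m=\Theta(\log n)$ such stretches are superpolynomially rare. Instead we cancel the correlation by a signed combination of stretches of length $O(n)$.

In this section $\rho=2^{-10}$. The *weight* of a univariate polynomial is the absolute sum of its coefficients.

**Proposition 3.** (*Interpolation*) Let $\omega\in\{0,\rho\}$ and $0<\gamma<1/2$. One can efficiently compute a polynomial $r_\omega$, of degree at most $7n$ and weight $\gamma^{-O(1)}$, such that

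$$|r_\omega(1-j/n)-\omega^j|\le\gamma\qquad(j=0,\dots,n),$$

where $0^0=1$.

*Proof.* Take $d+1$ nodes in $[0,1]$, at least $\Delta$ apart, and prescribe values in $[0,1]$. By Lagrange's formula, the interpolating polynomial has weight at most

$$\sum_{j=0}^d\frac{2^d}{\Delta^d\,j!\,(d-j)!}\le\Big(\frac{4\mathrm e}{\Delta d}\Big)^d. \tag{2}$$

Now put $d=\lceil\ln(2/\gamma)\rceil$. If $d>n/2$, interpolate exactly at all $n+1$ points. By (2) the weight is at most $(4\mathrm e)^n\le \mathrm e^{6d}$.

Otherwise let $k=\lceil n/d\rceil$ and $u_j=(1-j/n)^k$ for $0\le j\le d$. We use $1-v\ge4^{-v}$ for $0\le v\le1/2$. It gives

$$u_j-u_{j+1}\ge\frac kn\Big(1-\frac dn\Big)^{k-1}\ge\frac1{4d},\qquad \omega^j(1-j/n)^{-5n}\le1.$$

Let $Q$ take the value $\omega^j(1-j/n)^{-5n}$ at $u_j$. By (2) its weight is at most $(16\mathrm e)^d\le\mathrm e^{4d}$. Put $r_\omega(v)=v^{5n}Q(v^k)$, which has degree at most $7n$. It is exact for $j\le d$. For $j>d$ its error is at most

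$$\mathrm e^{-5j}\mathrm e^{4d}+\omega^j\le2\mathrm e^{-d}\le\gamma.\qquad■$$

Call the last $L=14n+2$ actions of a narrative its *window*. Let $b$ be the probability that $e$ is false when the window begins.

**Proposition 4.** (*Correspondence*) Let $a$ be initiating and put $\xi=\sqrt b\,(1-f_a)$. Any pair statistic of $\xi$ can be estimated within $\gamma$ from $\mathrm{poly}(n,2^m,1/\gamma)$ random narratives, in polynomial time.

*Proof.* For $0\le i,j\le7n$, let $E_{ij}$ be the event that positions $i+1$ and $i+j+2$ of the window hold $a$, and all other positions hold context actions. Its probability is known, and equals

$$\frac1{(2n+m)^2}\Big(\frac{2n}{2n+m}\Big)^{14n}\ \ge\ \frac{\mathrm e^{-7m}}{(2n+m)^2}.$$

On this event let $x$ and $y$ be the contexts at the two occurrences of $a$. We can therefore estimate

$$M_{ij}=\mathbb E\big[\mathbf 1[e\text{ ends false}]\,\chi_U(x)\chi_V(y)\ \big|\ E_{ij}\big].$$

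Let $P$ be the transition operator of one uniform context action. It is symmetric, and $P\chi_R=(1-|R|/n)\chi_R$. The context $z$ at the start of the window is uniform. Let $\psi(z)$ be the probability, given $z$, that $e$ is false at that point, so that $\mathbb E\psi=b$. The actions in the window are independent of everything before it. With $D=1-f_a$, inertia gives

$$M_{ij}=\mathbb E\big[(P^i\psi)\cdot D\chi_U\cdot P^j(D\chi_V)\big].$$

Write $r_0(v)=\sum_i c_iv^i$ and $r_\rho(v)=\sum_j c'_jv^j$. Then

$$\sum_{i,j}c_ic'_jM_{ij}=\mathbb E\big[(r_0(P)\psi)\cdot D\chi_U\cdot r_\rho(P)(D\chi_V)\big].$$

By Proposition 3 and Parseval's identity,

$$\|r_0(P)\psi-b\|_2\le\gamma,\qquad \|r_\rho(P)(D\chi_V)-N(D\chi_V)\|_2\le\gamma.$$

By Cauchy–Schwarz the sum is within $3\gamma$ of

$$b\,\langle D\chi_U,N(D\chi_V)\rangle=B_\xi(U,V).$$

The total weight $\sum|c_ic'_j|$ is $\gamma^{-O(1)}$, so inverse polynomial accuracy for each $M_{ij}$ suffices. Rescale $\gamma$ to finish. ■

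**Theorem 1.** Suppose that $e$ ends false in a random narrative with probability at least $\beta$. Then the formula $f_a$ of every initiating action can be learned with error $\varepsilon$ from

$$\mathrm{poly}(n,\ s,\ 2^m,\ 1/\varepsilon,\ 1/\beta)$$

random narratives, however long they are. The same bound holds for the time, apart from reading the narratives. The symmetric statement holds for terminating actions if $e$ ends true with probability at least $\beta$.

*Proof.* The context is uniform at every step, so each step fires a terminating law with the same probability $p$. Considering the step just before the window gives $b\ge p$. If $e$ ends false, then either it was false when the window began, or a terminating law fired inside the window. Hence

$$\beta\le b+Lp\le(L+1)b.$$

Proposition 4 gives pair access to $\xi=\sqrt b\,(1-f_a)$. Apply Proposition 2 with $\eta=\frac\varepsilon2\sqrt{\beta/(L+1)}$. The error is at most $\eta+\eta/\sqrt b\le\varepsilon$. ■

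**Corollary 1.** The final value of $e$ in a random narrative can be predicted from the initial state and the actions, with error $\varepsilon$, after time $\mathrm{poly}(n,s,2^m,\mathbb E T,1/\varepsilon)$. No assumption on $\beta$ is needed.

*Proof.* Estimate the distribution of the final value within $\varepsilon/4$. If one value has estimated probability below $3\varepsilon/4$, always predict the other. Otherwise both have probability at least $\varepsilon/2$. Learn every $f_a$ with error $\varepsilon/\mathbb E T$, and simulate the narrative using the hypotheses and inertia. Every context along the narrative is uniform, so a union bound over the steps applies. ■

## 4 Example

Consider a variant of the Yale Shooting Scenario. The gun is wired to an unknown nonempty set $S$ of $\log_2 n$ switches, out of $n$. Shooting kills the turkey exactly when $\chi_S(x)=1$. This takes $n/2$ laws, each with $\log_2n$ preconditions. The turkey is inspected once, at the end.

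A single shot at a live turkey gives little to guide a search. Its outcome is independent of every set of switches that does not contain all of $S$.

Now suppose that two shots are fired, and only switch $i$ is flipped between them. If $i\in S$, one of the two shots is fatal, and inertia keeps the turkey dead. If $i\notin S$, the second shot adds no risk. The final observation thus depends on whether the single switch $i$ belongs to $S$.

For general preconditions, testing single switches is not enough, and the method tests growing sets. Here, once Proposition 4 has cancelled the influence of earlier shots, $\xi=\sqrt b\,(1-\chi_S)/2$. For nonempty $U$,

$$W(U)=\begin{cases}b\rho^{|S|}/4&\text{if }U\subseteq S,\\ 0&\text{otherwise.}\end{cases}$$

The search keeps just the subsets of $S$.

## 5 Extended Monotonic Method

Theorem 1 needs stretches without target actions. If the target is irreversible and the context fluents change concurrently, a law may be allowed to fire at every step, and the bound on $m$ can be removed.

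**Definition 5** (*Concurrent Narrative*) Fix a known constant $0<\rho<1$. The contexts $x_1,\dots,x_T$ form a Markov chain in which each $(x_t,x_{t+1})$ is a $\rho$-pair. The actions $a_1,\dots,a_T$ are independent and uniform among $m$ initiating actions, and there are no terminating actions. The target starts false. The narrative records the contexts, the actions, and the final value $\bigvee_t f_{a_t}(x_t)$.

Here we do not cancel the unknown past. We use the middle of the narrative, where the past and the future contribute the same factor.

**Theorem 2.** Let $T\ge2$ be even. From concurrent narratives of length $T$, one can compute in time $\mathrm{poly}(n,s,m,T,1/\varepsilon)$ functions $h_a$ such that, on a new narrative,

$$\Pr\Big[\bigvee_t h_{a_t}(x_t)\ne\bigvee_t f_{a_t}(x_t)\Big]\le\varepsilon.$$

*Proof.* Write $T=2k+2$. Let $\varphi(x)$ be the probability that no law fires in the $k$ steps preceding a step with context $x$. The chain is stationary and reversible, and the actions are independent and identically distributed. So $\varphi(x)$ is also the probability that no law fires in the $k$ steps following it.

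Put $\xi_a=(1-f_a)\varphi$. Condition on $a_{k+1}=a_{k+2}=a$, which has probability $m^{-2}$. Given $x_{k+1}=x$ and $x_{k+2}=y$, the first $k$ steps and the last $k$ steps are independent. Hence $e$ ends false with probability exactly $\xi_a(x)\xi_a(y)$. This gives pair access to $\xi_a$. Obtain $h_a$ from Proposition 2 with $\eta=\varepsilon/(2T)$.

If the prediction is wrongly false, then some step has $f_{a_t}(x_t)=1$ and $h_{a_t}(x_t)=0$. This has probability at most $T\eta$.

If it is wrongly true, then no law fires anywhere, but $h_{a_t}(x_t)=1$ for some $t$. Every step has at least $k$ steps on one of its two sides. So for fixed $t$, and given $a_t=a$, this event has probability at most $\mathbb E[\xi_ah_a]\le\eta$. Summing over $t$ gives another $T\eta$. ■

Odd lengths $T\ge3$ are covered if some action, such as *wait*, is known to have no laws. The narratives that begin with it supply narratives of length $T-1$, and the error analysis is unchanged.

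Taking $m=1$ gives a statement that does not mention actions.

**Corollary 2.** Let a bag consist of an even number of successive points of the chain in Definition 5, and label it by whether some point satisfies an unknown DNF. The bag labels can be learned in time polynomial in the dimension, the number of terms, the bag size and $1/\varepsilon$. ■

## 6 Limits of the Method

In this section we describe a context action by the fluent it touches and by whether it flips that fluent. Under this *encoding*, the context at any fixed step is uniform and independent of the encoded action sequence.

We first check that inertia is responsible for both theorems.

**Proposition 5.** (a) If Theorem 1 held for an action with laws of both signs, decision trees would be learnable in polynomial time from independent uniform examples. (b) If Theorem 2 held for $\rho=0$, DNF formulas would be learnable in the same way.

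*Proof.* In both cases we may assume $\Pr[f=0]\ge\varepsilon$, since otherwise a constant hypothesis suffices.

(a) Let one action initiate under $f$ and terminate under $\neg f$. For a decision tree, both are small DNF formulas. Let $e$ start false. Its final value is $f(x)$, where $x$ is the context at the last occurrence of the action, or false if there is none. Given an example $(x,f(x))$, draw an encoded action sequence and choose the initial context that leads to $x$ at that occurrence. This produces a correctly distributed narrative, with $\beta\ge\varepsilon$.

(b) Two labelled examples make a narrative with $T=2$. Take a predictor with error $\varepsilon^2$, and apply it to $x$ together with a random negative example. It predicts $f(x)$ with error at most $\varepsilon$. ■

A *statistical query* [9] asks for the expectation of a $[-1,1]$-valued function of a narrative, within a given tolerance. Both of our methods use the data only through such queries. For these algorithms the restriction to $O(\log n)$ actions cannot be relaxed.

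**Theorem 3.** For every positive integer $A$ there is a $K$ such that the following holds for large $n$ and all $m\ge K\log_2 n$. There is a family of domains with $s\le n^3$ and $\beta\ge1/2$ on which no algorithm making $n^A$ statistical queries of tolerance $n^{-A}$ to random narratives learns an initiating action with error $1/(8n)$. On a random member of the family, its success probability is $o(1)$.

*Proof.* Assume that $n$ is a power of two. Otherwise round it down, leave the spare fluents unused, and increase $A$ by one. Put $\kappa=\log_2n$, $w=4\kappa$, $j=3A+1$ and $G=\mathbb F_2^{60j}$. Implicit constants depend on $j$.

*1. The domains.* One action $a$ is initiating. The other $m-1$ target actions terminate unconditionally, and $e$ starts false.

By the Gilbert–Varshamov bound there is a binary $2\kappa\times w$ matrix $H$ in which every nontrivial combination of rows has weight at least $w/10$. We use $w$ blocks of fluents $x_{i,u}$, with $i\le w$ and $u\in G$, read as bits. For $c\in G^w$, let $J_c$ be the condition

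$$H\,(x_{1,c_1},\dots,x_{w,c_w})^{\mathsf T}=0.$$

It consists of $2\kappa$ parity checks, has probability $n^{-2}$, and is a DNF with $n^2$ terms.

Choose a subgroup $C\le G^w$ of size $n$, and $r=\Omega(\kappa)$, with these properties.

- (i) Distinct elements of $C$ agree in at most $w/(40j)$ blocks.
- (ii) Every nontrivial character of $G^w$ that is trivial on $C$ is nontrivial on more than $r$ blocks.

The image of a random linear map $\mathbb F_2^\kappa\to G^w$ works. A uniform element has more than $w/(40j)$ zero blocks with probability at most $2^w|G|^{-w/(40j)}=n^{-2}$, which gives (i) and injectivity. A fixed nontrivial character is trivial on the image with probability $1/n$. If $r/\kappa$ is a small enough constant, at most $\sqrt n$ characters involve at most $r$ blocks, which gives (ii).

For $\sigma\in G^w$, let the precondition of $a$ be $f_\sigma=\bigvee_{c\in C+\sigma}J_c$. By (i):

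> (∗) A nontrivial sum of checks from at most $2j$ of these conditions involves at least $w/10-2j\cdot w/(40j)=w/20$ blocks. In particular, these checks are linearly independent.

*2. Truncation.* The *suffix* of a narrative consists of the actions after the last terminating action, or of all actions if there is none. Let $\nu$ count the occurrences of $a$ in it. Then $\Pr[\nu\ge i]\le m^{-i}$, so $\nu$ has bounded moments.

Let $Y_c$ indicate that $J_c$ holds at one of these occurrences, and put $Y_I=\prod_{c\in I}Y_c$. The final value of $e$ is $y_\sigma=\bigvee_{c\in C+\sigma}Y_c$. Fix the encoded actions. Every context is then a known shift of the final context, which is uniform. So (∗) gives

$$\mathbb E Y_I\le\mathbb E(\nu/n^2)^{|I|}=O(n^{-2|I|})\qquad(I\subseteq C,\ |I|\le2j).$$

In particular $\mathbb E y_0=O(1/n)$, and the same holds for every $\sigma$, so $\beta\ge1/2$.

Let $Z=\sum_{c\in C}Y_c$. By the Bonferroni inequalities, inclusion–exclusion over $|I|<j$ has error at most $\binom Zj$. The square of this bound is a sum of products $Y_I$ with $j\le|I|\le2j$, each occurring $O(1)$ times. Hence

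$$\Big\|\,y_0-\sum_{I\subseteq C,\ 1\le|I|<j}(-1)^{|I|+1}Y_I\Big\|_2=O(n^{-j/2}). \tag{3}$$

*3. Symmetry.* An element $\sigma$ acts on unlabelled narratives by renaming each fluent $(i,u)$ to $(i,u+\sigma_i)$. This preserves their distribution and takes $y_0$ to $y_\sigma$. For each character $\alpha$ of $G^w$, let $\Pi_\alpha=\mathbb E_\sigma\,\alpha(\sigma)\sigma$. These are mutually orthogonal projections that sum to the identity. We claim

$$\|\Pi_\alpha y_0\|_2=O(n^{-j/2})\qquad\text{for every nontrivial }\alpha. \tag{4}$$

Since $y_0$ is invariant under $C$, its projection is zero unless $\alpha$ is trivial on $C$. By (ii), we may therefore fix $r$ blocks on which $\alpha$ is nontrivial. By (3) it suffices to show $\|\Pi_\alpha Y_I\|_2=O(n^{-2j})$ for $|I|<j$.

Expand $Y_I=\sum_R c_R\chi_R$ in the final context. The set $R$ ranges over at most $n^{2j}$ sums of checks. Each $c_R$ is a function of the encoded actions, with $|c_R|\le1$.

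Suppose $R\ne\emptyset$. By (∗), $R$ contains between 1 and $j$ fluents from each of at least $w/20$ blocks. The function $c_R\chi_R$ is orthogonal to its image under $\sigma$ unless $\sigma$ fixes $R$. Thus

$$\|\Pi_\alpha(c_R\chi_R)\|_2^2\le\Pr_\sigma[\sigma R=R]\le(j/|G|)^{w/20}\le n^{-8j}.$$

These terms contribute at most $n^{-2j}$ in total.

For $R=\emptyset$, let $O_i$ be the operator that turns every encoded action on block $i$ into a non-flipping one before evaluating a function. The value of $c_\emptyset$ does not depend on which fluent a non-flipping action touches. So, after $O_i$ is applied, it is invariant under renamings within block $i$. Taking the product over our $r$ blocks, we get

$$\Pi_\alpha c_\emptyset=\Pi_\alpha\prod_i(1-O_i)\,c_\emptyset.$$

The function $\prod_i(1-O_i)c_\emptyset$ is bounded by $2^r$. It vanishes unless the suffix contains at least $r$ actions on the at most $jw$ fluents used by $I$. Reading the narrative backwards, these actions must all come before the first terminating action. This has probability at most $(2jw/(m-1))^r$. Therefore

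$$\|\Pi_\alpha c_\emptyset\|_2\le\Big(\frac{8jw}{m-1}\Big)^{r/2}\le n^{-2j}$$

for large enough $K$. This proves (4).

*4. The queries.* The expectation of a query is a constant plus $\langle u,y_\sigma\rangle$, for some $u$ with $\|u\|_2\le2$. Its variance over uniform $\sigma$ is

$$\sum_{\alpha\ne1}\langle\Pi_\alpha u,\Pi_\alpha y_0\rangle^2=O(n^{-j}).$$

Fix the algorithm's random choices, and answer every query by its mean over $\sigma$. By Chebyshev's inequality, all $n^A$ answers are valid except for a fraction $O(n^{3A-j})=o(1)$ of the $\sigma$. The resulting hypothesis does not depend on $\sigma$.

Finally, take independent $\sigma$ and $\sigma'$. By the estimate used for (i), with probability $1-o(1)$ every element of $C+\sigma$ agrees with every element of $C+\sigma'$ in at most $w/(40j)$ blocks. In that case $\Pr[f_\sigma=f_{\sigma'}=1]\le n^{-2}$, while $\Pr[f_\sigma=1]\ge n^{-1}-n^{-2}$. No hypothesis is then within $1/(8n)$ of both. So a fixed hypothesis succeeds for only a fraction $o(1)$ of the $\sigma$. ■

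**Corollary 3.** Take $s=n^3$, $\varepsilon=1/(8n)$ and $\beta=1/2$. Initiating actions can be learned from random narratives with polynomially many statistical queries of inverse polynomial tolerance if and only if $m=O(\log n)$. ■

## 7 Related Work and Discussion

The closest result is that of Bshouty, Mossel, O'Donnell and Servedio [5], who learn DNF from a fully labelled random walk, or from correlated pairs with both labels. Their search uses products of nearby labels, and Proposition 1 takes it over. Later work in these models [10, 11] also assumes individual labels. In a narrative with a missing segment, the one available bit depends on the whole history. The new steps here are the two ways of extracting pair statistics from that bit, and the threshold on the number of actions.

Proposition 2 follows ideas of Kalai, Kanade and Mansour [6], Kalai, Samorodnitsky and Teng [7], and Feldman [8]. Cancelling noise by a polynomial of small weight is familiar from population recovery [12]. The symmetry in Theorem 2 is a case of reflection positivity. The last step of Theorem 3 is the usual variance argument for statistical queries [13]. That trajectories can be easier to learn from than independent samples has also been shown for Markov random fields [14].

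In multiple-instance learning, Blum and Kalai [15] treat independent instances, and obtain efficient algorithms for classes learnable by statistical queries. DNF is not such a class [13]. Sabato and Tishby [16] allow dependent instances, but need a suitable learner for the instance class. Corollary 2 uses the dependence inside a bag to learn a class for which no efficient learner from independent examples is known.

For action descriptions, Amir and Chang [17] learn under partial observation by logical filtering. Their strongest efficiency guarantees concern restricted effects, such as those of STRIPS, and frequently observed fluents. Michael [18] gives negative results and tractable special cases when slow sensors miss direct effects. Mordoch, Scala, Stern and Juba [19] learn conditional effects from complete trajectories, with bounded antecedents. Recent systems learn conditional effects by directed exploration [20]. To our knowledge, no earlier polynomial guarantee allows both unbounded preconditions and arbitrarily long missing segments.

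The results depend on the random models of Definitions 2 and 5. Preconditions may mention only context fluents, the hypotheses are not sets of Horn laws, and the polynomial exponents are large. Theorem 3 concerns statistical queries only, and it uses terminating actions. It leaves open whether an irreversible target can be learned in polynomial time when many actions affect it and the context changes one fluent at a time.

Inertia axioms were introduced because few actions affect any one fluent. Under random exploration, the same fact determines whether these methods can recover that fluent's laws efficiently from one observation per narrative.
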